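# A short proof of asymptotic normality for double machine learning under sample selection

Claude

*Autonomous unpublished manuscript*

**Abstract:** This note gives an elementary proof of the main theorem of Bia, Huber, and Lafférs (2020), which states that a cross-fitted doubly robust estimator of a mean potential outcome is root-$n$ consistent and asymptotically normal when outcomes are missing at random. Clearing the denominators of the true and the fitted score and subtracting leaves an identity with two terms. Both the bias and the mean squared error of the fitted score can be read off from it, and Markov's inequality and the central limit theorem complete the proof. Using the identity twice proves the authors' theorem on dynamic confounding as well. In both cases, only part of the original assumptions is needed. A counterexample shows that their two theorems based on an instrument do not hold as stated.

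## 1 Introduction

A potential outcome can go unobserved for two reasons: the subject received another treatment, or the outcome was not recorded. Wages after job training are a familiar case, because they are seen only for participants who find work. Bia, Huber, and Lafférs (2020), henceforth BHL, address both problems with a doubly robust score whose components are fitted by machine learning. Their main result, Theorem 1, gives the normal limit of the resulting estimator when outcomes are missing at random. Their Theorem 4 extends it to covariates affected by the treatment. All numbering refers to the arXiv version of their paper.

This note proves both results from one identity. Let $A$ indicate that a subject has the treatment of interest and an observed outcome $Y$. Let $g=\Pr(A=1|X)$ and $\mu=E[Y|A=1,X]$ for covariates $X$. The score $\psi$ solves $g(\psi-\mu)=A(Y-\mu)$, and the fitted score solves the same equation with hats. Subtraction gives

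$$\hat g\,(\hat\psi-\psi)=(\hat\mu-\mu)(\hat g-A)-(\hat g-g)(\psi-\mu).\tag{1}$$

Each term contains an estimation error, so the mean square is small. Given $X$, the means of $A$ and $\psi$ are $g$ and $\mu$, so the conditional mean of the right side is the product of the two errors. Cross-fitting requires nothing else.

BHL instead verify the conditions of the general theory of Chernozhukov et al. (2018). This involves a first Gateaux derivative, a second derivative with five terms (ten under dynamic confounding), higher moments of the fitted score, and a lower bound on the variance. The present proof uses neither these calculations nor the general theory.

The closest earlier arguments are the direct ones of Chernozhukov, Newey, and Singh (2023), Kennedy (2022, Sections 4.2–4.3), and Aradillas Fernandez et al. (2026). The first splits the score difference into two linear terms and a product term, and bounds each through the errors in the regression and in the inverse probability weight. The other two separate an empirical process term from a bias term. Kennedy also expands the score difference in two terms for the former, and takes the latter from a von Mises remainder. For several stages, see Bradic, Ji, and Zhang (2021) and Chernozhukov, Newey, Singh, and Syrgkanis (2022).

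Compared with these arguments, the proof below makes three savings. One formula supplies both the bias and the mean square. Errors in inverse weights never appear, so they need not be converted into errors in propensity scores. Finally, the score inherits the moment bound assumed for the outcome, so the same lemma can be applied to the score again. This replaces the joint expansion of the two-stage score in its regressions and weights, which has four linear terms and three product terms.

These savings are algebraic, and they are smaller for one stage than for two. Identity (1) rearranges the known decompositions, and the other ingredients are classical. Augmented weighting is due to Robins, Rotnitzky, and Zhao (1994), and its sequential form is treated by Bang and Robins (2005). The stagewise product form of the bias is in Luedtke et al. (2017) and Rotnitzky, Robins, and Babino (2017). The sample splitting step is the usual one, see Schick (1986) and Chernozhukov et al. (2018).

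Section 2 introduces the score under missingness at random and proves the only lemma. Section 3 adds post-treatment covariates. Section 4 states the limit theorems, which are proved in Appendix A. Section 5 discusses the instrumental variable case, and Section 6 concludes. The proof of the main theorem consists of Lemma 1 and Appendix A.1.

## 2 The score under missingness at random

Let $D\in\{0,1,\dots,Q\}$ be the treatment, $Y(d)$ the potential outcomes, and $X$ the pre-treatment covariates. The outcome $Y=Y(D)$ is observed when the binary indicator $S$ equals one. Fix $d$ and write $J=I\{D=d\}$. The target is $\Psi=E[Y(d)]$. Define

$$p=\Pr(D=d|X),\qquad \pi=\Pr(S=1|D=d,X),\qquad \mu=E[Y|D=d,S=1,X].$$

Throughout, $C$ and $\epsilon$ are positive constants, and relations between random variables hold almost surely.

**Assumption 1 (unconfounded treatment):** $Y(d)\perp D\mid X$.

**Assumption 2 (missingness at random):** $Y\perp S\mid D=d,X$.

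**Assumption 3 (common support and second moments):** $p\geq\epsilon$, $\pi\geq\epsilon$, and $E[Y^2|D=d,S=1,X]\leq C^2$.

Under these assumptions, $Y(d)$ has the same law given $X$ as $Y$ has given $D=d$, $S=1$, and $X$. Hence $\Psi=E[\mu]$. The score is

$$\psi=\mu+\frac{JS\,(Y-\mu)}{p\,\pi}.\tag{2}$$

We state its properties for a generic indicator $A$, outcome $H$, and covariate vector $V$, so that they can be reused in Section 3.

**Lemma 1**

Let $A$ be binary with $g=\Pr(A=1|V)\geq\kappa>0$. Suppose that $E[H^2|A=1,V]\leq B^2$, and put $m=E[H|A=1,V]$. Let $\hat m$ and $\hat g$ be square integrable functions of $V$ with $\kappa\leq\hat g\leq1$. Define

$$T=m+\frac{A(H-m)}{g},\qquad \hat T=\hat m+\frac{A(H-\hat m)}{\hat g},\qquad a=\hat m-m,\qquad b=\hat g-g.$$

Then

$$E[T|V]=m,\qquad E[T^2|V]\leq B^2/\kappa,\tag{3}$$

$$E[\hat T-T|V]=\frac{ab}{\hat g},\qquad E[(\hat T-T)^2|V]\leq\frac{2}{\kappa^2}\Big(a^2+\frac{B^2}{\kappa}\,b^2\Big).\tag{4}$$

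*Proof.* Given $V$, the variable $T-m$ has mean zero and variance $\mathrm{Var}(H|A=1,V)/g$. Since $m^2\leq m^2/g$, this gives (3). Subtracting $g(T-m)=A(H-m)$ from $\hat g(\hat T-\hat m)=A(H-\hat m)$ yields

$$\hat g\,(\hat T-T)=a\,(\hat g-A)-b\,(T-m).$$

Replacing $A$ and $T$ on the right by their conditional means $g$ and $m$ leaves $ab$, which is the first part of (4). The second part follows from $|\hat g-A|\leq1$ and $\mathrm{Var}(T|V)\leq B^2/\kappa$. ∎

For $(A,H,V)=(JS,Y,X)$ we have $g=p\pi$, $m=\mu$, and $T=\psi$. By (3), $\psi$ has mean $\Psi$ and finite variance.

## 3 The score under sequential conditional independence

Suppose now that selection may also depend on observed covariates $M$ that respond to the treatment. In this setting, we keep $p$ and put

$$\pi=\Pr(S=1|D=d,X,M),\qquad \mu=E[Y|D=d,S=1,X,M],\qquad \nu=E[\mu|D=d,X].$$

Assumptions 2 and 3 are replaced by the following two.

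**Assumption 4 (missingness at random given post-treatment covariates):** $Y\perp S\mid D=d,X,M$.

**Assumption 5 (common support and second moments):** $p\geq\epsilon$. On the event $\{D=d\}$, $\pi\geq\epsilon$ and $E[Y^2|D=d,S=1,X,M]\leq C^2$.

Assumption 4 gives $\mu=E[Y|D=d,X,M]$. Iterated expectations and Assumption 1 then give $\nu=E[Y(d)|X]$, so that $\Psi=E[\nu]$. BHL's score for this setting is

$$\theta=\nu+\frac{J(\mu-\nu)}{p}+\frac{JS\,(Y-\mu)}{p\,\pi}.\tag{5}$$

It arises from carrying out the construction in Lemma 1 twice, first for selection and then for treatment:

$$Y^*=\mu+\frac{S(Y-\mu)}{\pi},\qquad \theta=\nu+\frac{J(Y^*-\nu)}{p}.\tag{6}$$

Here $Y^*$ matters only on $\{D=d\}$ and is set to zero elsewhere. Apply (3) to $(S,Y,(X,M))$ under the law given $D=d$, and average over $M$. This yields

$$E[Y^*|D=d,X]=\nu,\qquad E[(Y^*)^2|D=d,X]\leq C^2/\epsilon.\tag{7}$$

Lemma 1 therefore also applies to $(J,Y^*,X)$, for which $T=\theta$. In particular, $\theta$ has mean $\Psi$ and finite variance.

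## 4 Asymptotic normality with K-fold cross-fitting

The data are $n$ i.i.d. copies of $(SY,D,S,X)$, supplemented by $M$ in the setting of Section 3. The number of folds $K\geq2$ is fixed. Any randomization used in splitting or fitting is independent of the data.

**Algorithm 1: Cross-fitted estimation of $\Psi$**

1. Partition $\{1,\dots,n\}$ into folds $I_1,\dots,I_K$.
2. For each $k$, fit the nuisance functions on the observations outside $I_k$.
3. For each $i\in I_k$, insert these fits into (2) to obtain $\hat\psi_i$, or into (5) to obtain $\hat\theta_i$.
4. Report $\hat\Psi=n^{-1}\sum_i\hat\psi_i$ or $\hat\Theta=n^{-1}\sum_i\hat\theta_i$, respectively.

Step 2 may split the training data further, so this covers BHL's Algorithms 1 and 3.

Let $\|\cdot\|$ be the $L^2$ norm over a new observation, with the fitted functions held fixed. For a nuisance function $f$, define its error on the complete cases by

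$$r_f=\|JS\,(\hat f-f)\|.$$

Let $\delta_n$ and $\Delta_n$ be positive sequences tending to zero.

**Assumption 6 (quality of the fits under missingness at random):** For each fold, with probability at least $1-\Delta_n$, the fits satisfy $\hat p,\hat\pi\in[\epsilon,1]$ and

$$\max\{r_\mu,r_p,r_\pi\}\leq\delta_n,\qquad \max\{r_\mu r_p,\;r_\mu r_\pi\}\leq\delta_n n^{-1/2}.$$

BHL's Assumption 10 implies Assumptions 3 and 6. Its parts (a) and (b) contain Assumption 3. Its part (d) imposes the displayed rates on norms taken over all values of $(D,S)$, and restricting to $\{D=d,S=1\}$ can only decrease these norms. Part (d) also bounds $\hat p$ and $\hat\pi$ on $\{D=d\}$. These bounds hold almost surely, because both are functions of $X$ and $p\geq\epsilon$. The following result thus contains BHL's Theorem 1.

**Theorem 1**

If Assumptions 1–3 and 6 hold, then

$$\sqrt n\,(\hat\Psi-\Psi)=\frac1{\sqrt n}\sum_{i=1}^n(\psi_i-\Psi)+o_P(1)\;\xrightarrow{d}\;N(0,\sigma^2),\qquad \sigma^2=E[(\psi-\Psi)^2].$$

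See Appendix A.1 for the proof. As usual, $N(0,0)$ denotes the point mass at zero. Subtracting the expansions for two treatment values gives the corresponding result for the average treatment effect.

Under dynamic confounding, each of the two steps in (6) requires one product condition.

**Assumption 7 (quality of the fits under dynamic confounding):** For each fold, with probability at least $1-\Delta_n$, the fits satisfy $\hat p\in[\epsilon,1]$, $\hat\pi\in[\epsilon,1]$ on $\{D=d\}$, and

$$\max\{r_\mu,r_\nu,r_p,r_\pi\}\leq\delta_n,\qquad \max\{r_\nu r_p,\;r_\mu r_\pi\}\leq\delta_n n^{-1/2}.$$

BHL's Assumption 12 implies Assumptions 5 and 7 by the same restriction of norms. Their additional product condition, which pairs $\hat\mu$ with $\hat p$, is not needed, in line with the bias formula of Luedtke et al. (2017). The next result thus contains BHL's Theorem 4.

**Theorem 2**

If Assumptions 1, 4, 5, and 7 hold, then

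$$\sqrt n\,(\hat\Theta-\Psi)=\frac1{\sqrt n}\sum_{i=1}^n(\theta_i-\Psi)+o_P(1)\;\xrightarrow{d}\;N(0,\sigma^2),\qquad \sigma^2=E[(\theta-\Psi)^2].$$

See Appendix A.2 for the proof.

BHL impose their conditions over a class of laws and also bound a higher moment of $Y$. With that bound, the present argument is uniform too. Let $\hat\sigma^2$ be the empirical variance of the fitted scores and $\Phi$ the standard normal distribution function.

**Corollary 1**

Let the assumptions of Theorem 1 hold for all $P\in\mathcal P$ with common $C,\epsilon,\delta_n,\Delta_n$, and let $E_P|Y|^q\leq C^q$ for a fixed $q>2$. Along any sequence $P_n\in\mathcal P$ with $\sigma_{P_n}\to s$,

$$\sqrt n\,(\hat\Psi-\Psi_{P_n})\xrightarrow{d}N(0,s^2)\qquad\text{and}\qquad\hat\sigma\to s\ \text{ in probability}.$$

Consequently, for every $c>0$,

$$\sup_{P\in\mathcal P:\,\sigma_P\geq c}\;\sup_z\Big|\Pr\nolimits_P\big(\sqrt n\,(\hat\Psi-\Psi_P)\leq z\hat\sigma\big)-\Phi(z)\Big|\to0.$$

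The same statements hold for $\hat\Theta$ under the assumptions of Theorem 2.

See Appendix A.3 for the proof. The restriction $\sigma_P\geq c$ is stated explicitly because the lower bound on $\|Y-\mu\|$ in BHL's Assumption 10(c) does not imply $\sigma>0$. For example, let $X$ be constant, let $D$ and $S$ be independent fair coins, and let $Y=D$. Then $\|Y-\mu\|^2=1/2$, although $\psi$ is constant.

## 5 Nonignorable nonresponse

BHL's Theorems 2 and 3 concern selection on unobservables with an instrument $Z$. The selection probability $\Pi=\pi(D,X,Z)=\Pr(S=1|D,X,Z)$ is estimated first. It then enters the outcome regression $\mu(D,S,X,\Pi)$ and the treatment propensity score $p(X,\Pi)$ as a regressor. Their Theorem 2 estimates $E[Y(d)]$ by averaging

$$\hat\mu(d,1,X,\hat\Pi)+\frac{JS\,[Y-\hat\mu(d,1,X,\hat\Pi)]}{\hat p(X,\hat\Pi)\,\hat\pi(d,X,Z)}.\tag{8}$$

Their Theorem 3 estimates $E[Y(d)|S=1]$ by removing the factor $\hat\pi(d,X,Z)$ and averaging over the selected observations. Both theorems assert a centered normal limit at rate $\sqrt n$.

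Lemma 1 does not apply with $V=(X,\Pi)$, because $\hat\Pi$ need not be a function of $V$. Dolgikh and Potanin (2026, Section 4) observe that Neyman orthogonality can fail for this reason, and they construct corrected scores. Their observation leads to an explicit counterexample to BHL's Theorem 3. The same example refutes BHL's Theorem 2 for a separate reason: effect homogeneity concerns differences of potential outcomes, whereas that theorem is stated for levels.

**Proposition 1**

There exist a model and nuisance estimators satisfying BHL's Assumptions 1, 4–7, and 11 for which the estimator in their Theorem 2 is inconsistent and the estimator in their Theorem 3 is not root-$n$ consistent.

The construction is given in Appendix B.

## 6 Conclusion

The normal limit of BHL's estimator under missingness at random follows from a two-term identity, one second moment bound per fold, and the central limit theorem. Dynamic confounding requires only a second use of the identity. Neither result needs higher moments of the fitted functions, propensity scores bounded away from one, or a lower bound on the residual variance. The analogous claims for an estimated control function require different scores or stronger assumptions.

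## References

Aradillas Fernandez, A., V. Chernozhukov, C. Cinelli, S. Klaassen, W. Newey, M. Spindler, J. Teichert-Kluge, and S. Vijaykumar (2026): "Pragmatic DML with AI-learned representations," arXiv:2610.01935.

Bang, H., and J. M. Robins (2005): "Doubly robust estimation in missing data and causal inference models," *Biometrics*, 61, 962–973.

Bia, M., M. Huber, and L. Lafférs (2020): "Double machine learning for sample selection models," arXiv:2012.00745.

Bradic, J., W. Ji, and Y. Zhang (2021): "High-dimensional inference for dynamic treatment effects," arXiv:2110.04924.

Chernozhukov, V., D. Chetverikov, M. Demirer, E. Duflo, C. Hansen, W. Newey, and J. Robins (2018): "Double/debiased machine learning for treatment and structural parameters," *Econometrics Journal*, 21, C1–C68.

Chernozhukov, V., W. K. Newey, and R. Singh (2023): "A simple and general debiased machine learning theorem with finite-sample guarantees," *Biometrika*, 110, 257–264.

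Chernozhukov, V., W. Newey, R. Singh, and V. Syrgkanis (2022): "Automatic debiased machine learning for dynamic treatment effects and general nested functionals," arXiv:2203.13887.

Dolgikh, S., and B. Potanin (2026): "Double machine learning for causal inference in a multivariate sample selection model," arXiv:2511.12640, version of December 2026.

Kennedy, E. H. (2022): "Semiparametric doubly robust targeted double machine learning: a review," arXiv:2203.06469.

Luedtke, A. R., O. Sofrygin, M. J. van der Laan, and M. Carone (2017): "Sequential double robustness in right-censored longitudinal models," arXiv:1705.02459.

Robins, J. M., A. Rotnitzky, and L. P. Zhao (1994): "Estimation of regression coefficients when some regressors are not always observed," *Journal of the American Statistical Association*, 89, 846–866.

Rotnitzky, A., J. Robins, and L. Babino (2017): "On the multiply robust estimation of the mean of the g-functional," arXiv:1705.08582.

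Schick, A. (1986): "On asymptotically efficient estimation in semiparametric models," *Annals of Statistics*, 14, 1139–1151.

# Appendices

## A Proofs of theorems

The symbol $\lesssim$ denotes inequality up to a factor that depends only on $C$ and $\epsilon$.

### A.1 Proof of Theorem 1

**Bound for one observation:** Fix $k$. Condition on the partition, the observations outside $I_k$, and any randomization in the fitting, and suppose that the event in Assumption 6 occurs. The fits are then fixed functions, and the observations in $I_k$ remain i.i.d. Since $E[JS|X]\geq\epsilon^2$, every function $h$ of $X$ satisfies

$$\|h\|\leq\|JS\,h\|/\epsilon.\tag{A.1}$$

Apply Lemma 1 to $(JS,Y,X)$ with $\hat m=\hat\mu$, $\hat g=\hat p\hat\pi$, $\kappa=\epsilon^2$, and $B=C$. Here $|b|\leq|\hat p-p|+|\hat\pi-\pi|$, so (A.1) gives $\|a\|\lesssim r_\mu$ and $\|b\|\lesssim r_p+r_\pi$. By (4) and the Cauchy–Schwarz inequality, $R=\hat\psi-\psi$ satisfies

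$$\|R\|+\sqrt n\,|E[R]|\;\lesssim\;\|a\|+\|b\|+\sqrt n\,\|a\|\,\|b\|\;\lesssim\;\delta_n.\tag{A.2}$$

**Summation:** Under the same conditioning,

$$E\Big[\Big(\frac1{\sqrt n}\sum_{i\in I_k}R_i\Big)^2\Big]\leq\|R\|^2+n\,(E[R])^2\lesssim\delta_n^2.$$

The event in Assumption 6 fails with probability at most $\Delta_n$. Markov's inequality therefore gives, unconditionally and for every $t>0$,

$$\Pr\Big(\Big|\frac1{\sqrt n}\sum_{i\in I_k}R_i\Big|>t\Big)\lesssim\Delta_n+\frac{\delta_n^2}{t^2}\to0.\tag{A.3}$$

Adding the $K$ folds proves the expansion in Theorem 1. The $\psi_i$ are i.i.d. with mean $\Psi$ and finite variance, so the central limit theorem and Slutsky's lemma give the limit. ∎

### A.2 Proof of Theorem 2

Condition as in A.1, now on the event in Assumption 7. Inequality (A.1) still holds, because $E[JS|X]=p\,E[\pi|D=d,X]\geq\epsilon^2$. Let $\hat Y^*$ be the fitted version of $Y^*$. By (6),

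$$R=\hat\theta-\theta=\underbrace{\hat\nu+\frac{J(Y^*-\hat\nu)}{\hat p}-\theta}_{R'}\;+\;\underbrace{\frac{J}{\hat p}\,(\hat Y^*-Y^*)}_{R''}.$$

**Treatment step:** By (7), $R'$ is the difference $\hat T-T$ in Lemma 1 for $(J,Y^*,X)$, with $a=\hat\nu-\nu$, $b=\hat p-p$, $\kappa=\epsilon$, and $B^2=C^2/\epsilon$. Thus (4) and (A.1) give

$$\|R'\|\lesssim r_\nu+r_p,\qquad |E[R']|\lesssim r_\nu r_p.$$

**Selection step:** Under the law given $D=d$, $\hat Y^*-Y^*$ is the difference $\hat T-T$ for $(S,Y,(X,M))$, with $a=\hat\mu-\mu$, $b=\hat\pi-\pi$, $\kappa=\epsilon$, and $B=C$. Since $\pi\geq\epsilon$, we have $\|Ja\|\lesssim r_\mu$ and $\|Jb\|\lesssim r_\pi$. The factor $J/\hat p$ is at most $1/\epsilon$ and is fixed given $(D,X,M)$. Thus (4) gives

$$\|R''\|\lesssim r_\mu+r_\pi,\qquad |E[R'']|=\Big|E\Big[\frac{J\,ab}{\hat p\,\hat\pi}\Big]\Big|\lesssim r_\mu r_\pi.$$

By Assumption 7, $\|R\|+\sqrt n\,|E[R]|\lesssim\delta_n$. The summation step of A.1 now applies with $\theta$ in place of $\psi$. ∎

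### A.3 Proof of Corollary 1

**Normal limit:** The bound (A.3) is uniform over $\mathcal P$, so it suffices to consider the true scores. Jensen's inequality gives $|\mu|\leq C$ in Section 2. In Section 3, it gives $|J\mu|\leq C$ and $|\nu|\leq C$. Hence $|\psi|,|\theta|\lesssim1+|Y|$, and the true scores have uniformly bounded $q$th moments. The limit along $P_n$ follows from Lyapunov's central limit theorem if $s>0$ and from Chebyshev's inequality if $s=0$.

**Variance estimation:** Let $\tilde\sigma^2$ be the empirical variance of the true scores. Their squares are uniformly integrable, so the weak law of large numbers for triangular arrays gives $\tilde\sigma\to s$ in probability. By the triangle inequality, $(\hat\sigma-\tilde\sigma)^2\leq n^{-1}\sum_iR_i^2$. The right side tends to zero in probability, by $\|R\|\lesssim\delta_n$ and Markov's inequality applied to each fold as in (A.3).

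**Uniformity:** If the last claim failed, the distance would stay bounded away from zero along a subsequence of sample sizes and laws. As $\sigma_P$ is bounded on $\mathcal P$, a further subsequence has $\sigma_{P_n}\to s\geq c$. Along it, the studentized estimator converges to $N(0,1)$ by the two preceding steps. Convergence of distribution functions to the continuous limit $\Phi$ is uniform in $z$, which is a contradiction. ∎

## B Proof of Proposition 1

Assumption and theorem numbers in this appendix refer to BHL.

**Model:** Let $X$ be constant. Let $D$, $Z$, and $U$ be independent and uniform on $\{0,1\}$, $[1/4,1/2]$, and $(0,1)$, respectively. Set

$$S=I\{U\leq Z\},\qquad Y(0)=Y(1)=2U.$$

Then $\Pi=Z$, $p(X,\Pi)=1/2$, and $\mu(d,s,X,\Pi)=\Pi+1-s$. The assumptions hold for the following reasons.

- The treatment is randomized (Assumption 1).
- The instrument is correlated with $S$, does not enter the outcome, and is independent of it. Selection has the threshold form $S=I\{\Phi^{-1}(U)\leq\Phi^{-1}(Z)\}$, with a standard normal unobservable independent of $(D,Z)$ (Assumption 4).
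- Both propensity scores lie in $[1/4,1/2]$ (Assumptions 5, 7, and 11(b)).
- All treatment effects are zero and hence homogeneous (Assumption 6).
- We have $|Y|\leq2$ and $\|Y-\mu(d,1,X,\Pi)\|^2\geq\mathrm{Var}(2U)=1/3$ (Assumptions 11(a) and 11(c)).

**Nuisance estimators:** Put $t_n=n^{-1/3}/4$, and in every fold take

$$\hat\pi(D,X,Z)=Z+t_n(1-D),\qquad \hat p=1/2,\qquad \hat\mu(d,s,x,u)=u+1-s.$$

The fitted probabilities lie in $[1/4,3/4]$. Every nuisance error, including the error from evaluating $\hat\mu$ at $\hat\Pi$, is at most $t_n$ in absolute value. With $\delta_n=n^{-1/6}$ we have $t_n\leq\delta_n$ and $t_n^2\leq\delta_nn^{-1/2}$. Assumption 11(d) therefore holds.

**Total population:** For $d=1$, the fitted score (8) equals

$$Z+\frac{2DS\,(Y-Z)}{Z}+t_n(1-D).$$

The middle term has mean zero. The estimator in Theorem 2 thus converges to $E[Z]=3/8$, whereas $E[Y(1)]=1$.

**Selected population:** For $d=1$, the estimator in Theorem 3 averages

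$$Z+2D\,(Y-Z)+t_n(1-D)$$

over the observations with $S=1$. Given $S=1$, the sum of the first two terms is bounded and has mean $E[Z|S=1]=E[Y(1)|S=1]$. The last term averages to $t_n(1/2+o_P(1))$. The estimation error multiplied by $\sqrt n$ is therefore

$$O_P(1)+n^{1/6}\big(1/8+o_P(1)\big),$$

which tends to infinity in probability. ∎
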